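# True-Output Consensus of Analytic Multi-Agent Systems with Mismatched Uncertainties and Smooth Measurement Noises: Optimal Accuracy and Its Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the true outputs of heterogeneous lower-triangular agents of order $n$, rather than their noisy measurements, can follow a leader when the noises are not small. The system functions are real analytic and lie in known compact families. The disturbances and noises have $n$ and $n+1$ bounded derivatives, and the directed graph is rooted at a leader with known input. The best accuracy of each follower is determined exactly. It is approached by an active disturbance rejection protocol that uses the extended state observer as a second sensor. For zero-mean noises and additive disturbances without imaginary-axis zeros, the best accuracy is zero if and only if a Hautus-type test holds. Every linear agent fails this test. Finally, consider agents in output-feedback form with zero-mean noises, whose first nonlinearity lies in channel $\nu$ and has nonvanishing second derivative. The least steady-state input amplitude for accuracy $\varepsilon$ then has the exact order $\varepsilon^{-(n+\nu-1)/(n-\nu+1)}$. In this class, the more mismatched the nonlinearity is, the cheaper it is to remove the noise.

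## I. Introduction

Leader-follower consensus must usually be achieved with imprecise models and imprecise sensors. Active disturbance rejection control (ADRC) [2] collects the unknown effects in a total disturbance, estimates it by an extended state observer (ESO), and cancels it. Li, Wu, Deng and Zhao [1] applied this idea to lower-triangular agents with measurements $y_i=x_{i1}+w_i$. They absorbed the smooth noise $w_i$ into the total disturbance and proved that $y_i$ practically tracks the leader's output $y_0$.

The true output then satisfies $x_{i1}-y_0\approx-w_i$, so the agent physically reproduces the error of its sensor. In the example of [1], two followers have $w_i=\cos t$, and their true errors have amplitude about one however large the observer gain is. This raises a question: *can the noise be separated from the rest of the total disturbance, without a second sensor or a signal model?*

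Several lines of work are related. The usual error bounds for high-gain observers vanish only with the noise amplitude [3]. For linear systems, unknown-input estimation is governed by Hautus' conditions [4], and the identifiability of actuator and sensor biases is studied in [5]. Martinelli [6] gives an algorithm for weak local observability of known nonlinear systems with unknown inputs. Closest in spirit, Combes, Jebai, Malrait, Martin and Rouchon [7] obtain a virtual measurement by high-frequency injection; see also [8] on active sensing. We borrow that idea, the midpoint estimate of set-membership theory [9], and the use of analyticity to make one input distinguish all distinguishable cases [10]. To our knowledge, neither the optimal true-output accuracy nor its cost has been determined for the agents of [1].

The contributions, for analytic agents from compact families, are as follows.

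a) The optimal accuracy over all causal protocols is identified, and a distributed ADRC protocol approaches it (Theorem 1).

b) For zero-mean noises and additive disturbances without imaginary-axis zeros, an algebraic test decides whether this accuracy is zero (Theorem 2). The test does not involve the noise amplitude.

c) For output-feedback agents with zero-mean noises and a first nonlinearity of nonvanishing curvature, matching bounds on the steady-state inputs and states are proved (Theorem 3).

Section II formulates the problem. Section III contains the protocols, results and proofs. Section IV gives examples, and Section V concludes.

## II. Problem formulation and preliminaries

Fix $n\ge2$. Time differentiation is denoted by $D$. For a signal $v$, put
$$Jv=(v,\dot v,\dots,v^{(n-1)}),\qquad \|v\|_k=\max_{0\le l\le k}\|v^{(l)}\|_\infty ,$$
where $v^{(k-1)}$ is Lipschitz and $\|\cdot\|_\infty$ is the essential supremum. The pair $(A,B)$ describes a chain of $n$ integrators, and $\mathbf e_1$ is the first unit vector. The function $\mathrm{sat}_M$ is the projection onto $[-M,M]$. Positive constants $c,C$ may change from line to line.

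We use the Landau–Kolmogorov inequality in the following form.

**Lemma 1** ([11, Ch. 2]). On an interval of length one, if $\|v\|_\infty\le\varepsilon\le X$ and $\|v^{(k)}\|_\infty\le X$, then $\|v^{(l)}\|_\infty\le C_k\,\varepsilon^{1-l/k}X^{l/k}$ for $0\le l\le k$.

There are followers $1,\dots,m$ and a leader $0$. Let $a_{ij}=1$ if follower $i$ receives information from agent $j$, and $a_{ij}=0$ otherwise. Let $L_1$ be the follower block of the Laplacian.

**Assumption 1.** Every follower can be reached from the leader by a directed path.

It is standard that the eigenvalues of $L_1$ then have positive real parts. The leader obeys $y_0^{(n)}=u_0$, and, as in [1], the followers know $u_0$. Follower $i$ obeys
$$
\begin{cases}
\dot x_{ij}=x_{i,j+1}+h_{ij}(x_{i1},\dots,x_{ij},d_i),& j<n,\\
\dot x_{in}=u_i+h_{in}(x_{i1},\dots,x_{in},d_i),\\
y_i=x_{i1}+w_i,
\end{cases}\tag{II.1}
$$
with disturbance $d_i(t)\in\mathbb R^p$ and noise $w_i(t)\in\mathbb R$.

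**Assumption 2.** The unknown tuple $h_i=(h_{i1},\dots,h_{in})$ belongs to a known set $\mathcal H_i$ of real analytic tuples. This set is compact for locally uniform convergence of all derivatives.

**Assumption 3.** The signals $y_0,d_i,w_i$ are defined on $\mathbb R$, and $\|y_0\|_n,\ \|d_i\|_n,\ \|w_i\|_{n+1}\le\alpha$ for a known $\alpha>0$.

These are the orders of smoothness used in [1]. We speak of *zero-mean noises* when it is also required that $|\int_s^tw_i|\le\alpha$ for all $s,t$.

A *protocol* is a deterministic causal rule that produces locally bounded inputs from $y_1,\dots,y_m$ and the leader's signals, with unique closed-loop solutions on every interval $[0,t]$. Our lower bounds thus cover centralized protocols. The protocols we construct are distributed.

**Definition 1.** The accuracies $(\varepsilon_1,\dots,\varepsilon_m)$ are *achievable* if for every $R>0$ there are a protocol and a time $T$ with the following property. For all admissible system functions and signals, and all $|x_i(0)|\le R$, the states and inputs are uniformly bounded and
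$$|x_{i1}(t)-y_0(t)|\le\varepsilon_i,\qquad t\ge T,\quad i=1,\dots,m .$$

## III. ADRC consensus protocols design and the main results

We omit the index $i$ when only one follower is involved. Repeated differentiation in (II.1) shows that $x_1^{(j-1)}-x_j$ is an analytic function of $x_1,\dots,x_{j-1}$ and $Jd$. Hence $x\mapsto Jx_1$ is a triangular bijection, and
$$x_1^{(n)}=\varphi_h(Jx_1,Jd)+u .$$
The function $\varphi_h$ is built from $h$ by finitely many derivatives, sums, products and compositions. It is therefore analytic and depends continuously on $h$.

Call an admissible triple $\sigma=(h,d,w)$ a *scenario*, and let $\Sigma$ be the set of scenarios. The transformation of [1] reads
$$y^{(n)}=\Phi_\sigma(t,Jy)+u,\qquad \Phi_\sigma(t,\xi)=\varphi_h\big(\xi-Jw(t),Jd(t)\big)+w^{(n)}(t).\tag{III.1}$$
We regard the total disturbance $\Phi_\sigma$ as a function of $\xi\in\mathbb R^n$ that the controller can explore.

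Give $\Sigma$ the topology of convergence of $h$ and locally uniform convergence of $Jd$, $Jw$ and $w^{(n)}$. It is shift invariant, and it is compact and metrizable by the Arzelà–Ascoli theorem. The function $\Phi_\sigma(t,\xi)$ is jointly continuous. For $\xi$ in a bounded set, it is bounded and Lipschitz in $(t,\xi)$, uniformly in $\sigma$.

**Definition 2.** Two scenarios $\sigma,\tilde\sigma$ are *twins* if $\Phi_\sigma(t,\xi)=\Phi_{\tilde\sigma}(t,\xi)$ for all $t\le0$ and all $\xi$. Put
$$\varepsilon^*=\tfrac12\max\{|w(0)-\tilde w(0)|:\ \sigma,\tilde\sigma\text{ are twins}\}.$$

All our protocols share two standard components. The first is the network filter
$$\dot\zeta_i=A\zeta_i+B\Big(u_0-B^\top P\sum_{j=0}^ma_{ij}(\zeta_i-\zeta_j)\Big),\qquad \zeta_i(0)=0,\quad \zeta_0=Jy_0 .$$
Here $P>0$ solves $A^\top P+PA-\mu PBB^\top P=-I$, and $\mu$ is the least real part of an eigenvalue of $L_1$. For each such eigenvalue $\lambda$, the matrix $P$ is a Lyapunov matrix for $A-\lambda BB^\top P$. Hence $v=\zeta_{i1}$ satisfies, for $t\ge0$,
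$$\|v\|_n\le C,\qquad |v(t)-y_0(t)|\le C\exp(-ct).\tag{III.2}$$

The second component is an ADRC loop that makes the *measured* output follow a local reference $\rho$:
$$
\begin{cases}
\dot{\hat y}_j=\hat y_{j+1}+k_jr^j(y-\hat y_1),\qquad j<n,\\
\dot{\hat y}_n=\hat f+k_nr^n(y-\hat y_1)+u,\\
\dot{\hat f}=k_{n+1}r^{n+1}(y-\hat y_1),\\
u=\rho^{(n)}+\mathrm{sat}_M\big(F(\hat y-J\rho)-\hat f\big).
\end{cases}\tag{III.3}
$$
The ESO starts at zero. Both $A+BF$ and $\lambda^{n+1}+k_1\lambda^n+\dots+k_{n+1}$ are Hurwitz. Write $f^\rho(t)=\Phi_\sigma(t,J\rho(t))$. The next lemma is essentially the one-follower case of [1, Theorem 1]. We prove it because we need uniformity.

**Lemma 2.** For all $R,\Gamma,\delta>0$ there are $M,r,T$ with the following property. For all $\sigma\in\Sigma$, $|x(0)|\le R$ and $\|\rho\|_n\le\Gamma$, the closed-loop signals are uniformly bounded and
$$|Jy-J\rho|+|\hat f-f^\rho|+|u-\rho^{(n)}+f^\rho|\le\delta,\qquad t\ge T.$$

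*Proof.* Put $e=Jy-J\rho$ and $f=\Phi_\sigma(t,Jy)$. Let $E$ be one plus the supremum of $|\exp((A+BF)t)e(0)|$ over $t\ge0$ and all admissible data. Choose $M$ so that $|Fe-f|\le M$ whenever $|e|\le E$.

As long as $|e|\le E$, the signals $u,f,\dot f$ are bounded independently of $r\ge2$. The errors $\eta_j=r^{n+1-j}(y^{(j-1)}-\hat y_j)$ and $\eta_{n+1}=f-\hat f$ satisfy $\dot\eta=rU\eta+(0,\dots,0,\dot f)^\top$ with $U$ Hurwitz. Thus
$$|\eta(t)|\le C\big(r^n\exp(-crt)+r^{-1}\big).$$
Moreover, $\dot e=(A+BF)e+B\Delta$ with $|\Delta|\le\min\{2M,C|\eta|\}$. Variation of constants gives
$$|e(t)-\exp((A+BF)t)e(0)|\le Cr^{-1}\log r .$$
For large $r$, therefore, $|e|$ never reaches $E$. Taking $r$ and then $T$ large makes $e$ and $\eta$ arbitrarily small on $[T,\infty)$. The claim follows from $|f-f^\rho|\le C|e|$ and $u-\rho^{(n)}+f=Fe+\Delta$. ∎

The estimates up to time $t$ use $\rho$ only on $[0,t]$, so $\rho$ may be generated on line.

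### A. The optimal accuracy

**Theorem 1.** Let Assumptions 1–3 hold, with or without the zero-mean requirement. The accuracies $(\varepsilon_1,\dots,\varepsilon_m)$ are achievable if $\varepsilon_i>\varepsilon_i^*$ for all $i$, and only if $\varepsilon_i\ge\varepsilon_i^*$ for all $i$.

*Proof.* There are three steps.

**Step 1: No protocol does better than $\varepsilon^*$.**

Choose $R$ so that $Jy(0)=0$ implies $|x(0)|\le R$ in every scenario. Take a protocol with settling time $T$. Give one follower either of two maximizing twins, delayed by $T$, with $Jy(0)=0$. Keep all other data fixed. By (III.1), the two closed loops have the same inputs and measurements on $[0,T]$. The true outputs at time $T$ differ by $2\varepsilon^*$, so one of them is at distance at least $\varepsilon^*$ from $y_0(T)$.

**Step 2: Finitely many values of $\Phi_\sigma$ determine a scenario approximately, up to twins.**

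Fix $\beta\in(0,1)$, a bound $\bar c$, and a sequence $s_1,s_2,\dots$ dense in the ball $|\xi|\le\beta$. Given an integer $N$ and centres $c_k\in[-\bar c,\bar c]$, define the nodes
$$t_{kl}=k/N+l/N^2,\qquad \xi_{kl}=c_k\mathbf e_1+s_l,\qquad 1\le l\le N.$$
Let $\Psi:\Sigma^2\to\mathbb R$ be continuous, and let $\Psi^*$ be its maximum over twins. We claim that, for all large $N$ and all choices of centres,
$$\max_{-N^2\le k<0,\ l\le N}|\Phi_\sigma-\Phi_{\tilde\sigma}|(t_{kl},\xi_{kl})\le\frac2N\quad\Longrightarrow\quad\Psi(\sigma,\tilde\sigma)\le\Psi^*+\beta.\tag{III.4}$$

Otherwise there are counterexamples with $N\to\infty$ that converge to a pair $(\sigma,\tilde\sigma)$ with $\Psi\ge\Psi^*+\beta$. Fix $t<0$ and take $k=\lfloor Nt\rfloor$. Along a subsequence, the corresponding centres converge to some $c_\infty$. By continuity, $\Phi_\sigma(t,\cdot)$ and $\Phi_{\tilde\sigma}(t,\cdot)$ agree at $c_\infty\mathbf e_1+s_l$ for every $l$. They thus agree on a ball, and by analyticity on $\mathbb R^n$. Since $t<0$ was arbitrary, the two scenarios are twins, which is a contradiction.

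**Step 3: A scanning reference approaches $\varepsilon^*$.**

Take $\Psi=|w(0)-\tilde w(0)|$, let $\bar c$ bound $|v|+\alpha$, and choose $N$ as in Step 2. At time $k/N\ge N$, let $S_k$ be the compact set of scenarios $\tilde\sigma$ satisfying
$$|\Phi_{\tilde\sigma}(t_{k'l},\xi_{k'l})-\hat f(t_{k'l})|\le1/N,\qquad k-N^2\le k'<k,\quad l\le N.$$
Let $\hat w_k$ be the average of the largest and smallest values of $\tilde w(k/N)$ on $S_k$. Put $\hat w_k=0$ if $k<N^2$ or $S_k$ is empty. Set
$$c_k=v(k/N)+\hat w_k.$$
Starting from $J\rho(0)=0$, continue $\rho$ over $[k/N,(k+1)/N]$ as the Hermite spline of degree $2n-1$ with $J\rho(t_{kl})=\xi_{kl}$.

Whatever the data are, $\|\rho\|_n$ is bounded by a constant depending on $N$. Apply Lemma 2 with $\delta=1/N$. For $k/N\ge T+N$, the actual scenario lies in $S_k$. Shift invariance and (III.4) then give
$$|\hat w_k-w(k/N)|\le\varepsilon^*+\beta/2 .$$
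One period later and thereafter, both $c_{k-1}$ and $c_k$ are within $\varepsilon^*+\beta/2+C/N$ of $v(t)+w(t)$ for $t\in[k/N,(k+1)/N]$.

The Hermite interpolant on $[0,1]$ with zero end derivatives is monotone, since its derivative is a multiple of $s^{n-1}(1-s)^{n-1}$. On an interval of length $N^{-2}$, end derivatives of size at most $\beta$ change it by at most $C/N^2$. Hence $\rho(t)$ is within $\beta+C/N^2$ of the segment between $c_{k-1}$ and $c_k$. Since $x_1=y-w$,
$$|x_1-y_0|\le\varepsilon^*+2\beta+C/N+|v-y_0| .$$
Take $\beta$ small and $N$ large, and use (III.2). ∎

### B. When the noise can be removed

Call $h$ *additive* if $d$ is scalar and the agent has the form
$$x_1^{(n)}=\psi(Jx_1)+b(D)d+u\tag{III.5}$$
for a polynomial $b$. This includes arbitrary triangular nonlinearities with $d$ added in the last channel. It also includes the output-feedback form (III.7) below, where $d$ may enter every channel.

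The linearization of (III.5), frozen at $\xi$, has characteristic polynomial
$$\chi_\xi(\lambda)=\lambda^n-\sum_{k=1}^n\partial_k\psi(\xi)\lambda^{k-1}.$$
Call $\lambda\in\mathbb C$ a *blind point* of $h$ if $\chi_\xi(\lambda)$ does not depend on $\xi\in\mathbb R^n$.

**Theorem 2.** Let Assumptions 2 and 3 hold with zero-mean noises. Suppose that every $h\in\mathcal H$ is additive and that its polynomial $b$ has no zero on the imaginary axis. Then $\varepsilon^*=0$ if and only if no $h\in\mathcal H$ has a blind point $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$.

*Proof.* **Step 1: The condition is sufficient.**

Let $\sigma,\tilde\sigma$ be twins, possibly with different system functions, and put $z=\tilde w-w$. Differentiate $\Phi_\sigma=\Phi_{\tilde\sigma}$ in $\xi$, and then replace $\xi$ by $\xi+J\tilde w(t)$. This gives
$$\nabla\psi(\xi+Jz(t))=\nabla\tilde\psi(\xi),\qquad \xi\in\mathbb R^n,\ t\le0.\tag{III.6}$$
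The right side does not depend on $t$. Hence $\nabla^2\psi(\xi)J\dot z(t)=0$ for all $\xi$ and $t\le0$. Equivalently, $G_{\xi,l}(D)\dot z=0$ for all the polynomials $G_{\xi,l}=\partial\chi_\xi/\partial\xi_l$.

The common zeros of these polynomials are exactly the blind points, so by hypothesis the polynomials are not all zero. Their greatest common divisor $G$ is a polynomial combination of finitely many of them. Thus $DG(D)z=0$ on $(-\infty,0)$ in the sense of distributions.

It follows that $z$ is an exponential polynomial there, with exponents that are zero or have negative real part. Being bounded as $t\to-\infty$, it is constant. Its integrals are bounded, so it vanishes, and $\varepsilon^*=0$. We also obtain $\nabla\psi=\nabla\tilde\psi$ from (III.6). This step used no condition on $b$.

**Step 2: The condition is necessary.**

Let $\lambda\neq0$ be a blind point of $h$ with $\operatorname{Re}\lambda\ge0$, and let $\chi$ be the common value of $\chi_\xi(\lambda)$. For $t\le0$, put
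$$\tilde w(t)=\delta\operatorname{Re}e^{\lambda t},\qquad a(t)=\delta\operatorname{Re}(\chi e^{\lambda t}).$$
Extend both with a fixed smooth cutoff so that they vanish for $t\ge1$. For $t\le0$ and every $\xi$, we have $\nabla\psi(\xi)\cdot J\tilde w=\tilde w^{(n)}-a$. Integration along a segment yields
$$\psi(\xi-J\tilde w)+\tilde w^{(n)}=\psi(\xi)+a .$$
Since $b$ has no imaginary zero, $b(D)$ is inverted by convolution with a finite measure. So $b(D)\tilde d=-a$ has a solution with $\|\tilde d\|_n\le C\delta$. Since $\lambda\ne0$, all integrals of $\tilde w$ are $O(\delta)$. For small $\delta$, the scenarios $(h,0,0)$ and $(h,\tilde d,\tilde w)$ are admissible twins, and $\varepsilon^*\ge\delta/2$. ∎

**Remark 1.** If $\psi$ is affine, every point is blind. Otherwise there are at most $n-1$ blind points. The test concerns each member of $\mathcal H$ separately. Thus, under the hypotheses of Theorem 2, a noise that can be removed for each known model can also be removed without knowing which model is present.

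Complete removal is also typical without additivity or the zero-mean requirement.

**Proposition 1.** In Assumption 2, let $\mathcal H=\{h^\pi:\pi\in\Pi\}$, where $\Pi\subset\mathbb R^k$ is compact and $h^\pi(x,d)$ is smooth in $(x,d,\pi)$. Let $\kappa>2(n+1+np+k)$. Add the same polynomial $Q(x_1)=\sum_{l=1}^\kappa Q_lx_1^l$ to every $h_n^\pi$. For almost every $(Q_1,\dots,Q_\kappa)$, the resulting family has $\varepsilon^*=0$ for every $\alpha$.

*Proof.* Let $\Phi^0$ denote the function (III.1) before $Q$ is added. Twins with $w(0)\ne\tilde w(0)$ satisfy
$$Q(l-w(0))-Q(l-\tilde w(0))=(\Phi^0_{\tilde\sigma}-\Phi^0_\sigma)(0,l\mathbf e_1),\qquad l=1,\dots,\kappa .$$
This linear system for the coefficients of $Q$ is nonsingular. Indeed, its left side is a polynomial in $l$ of degree less than $\kappa$. If it vanishes at $\kappa$ points, then $Q$ is periodic and hence zero.

The coefficients are therefore a smooth function of the values of $(\pi,Jd,Jw,w^{(n)})$ at time zero in the two scenarios. These are fewer than $\kappa$ variables, so the image of this function has measure zero. ∎

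### C. The cost of removing the noise

Consider followers in output-feedback form, with scalar $d$:
$$h_j=g_j(x_1)+b_jd,\qquad (b_1,\dots,b_n)\ne0 .\tag{III.7}$$

**Assumption 4.** For each $i$ there is $\nu=\nu_i\in\{1,\dots,n\}$ such that every $h\in\mathcal H_i$ has the form (III.7), with $g_1,\dots,g_{\nu-1}$ affine and $g_\nu''$ nowhere zero.

Put
$$\gamma_i=\frac{n+\nu_i-1}{n-\nu_i+1},\qquad 
\gamma_i'=\begin{cases}0,&\nu_i=1,\\[2pt] \dfrac{n+\nu_i-3}{n-\nu_i+1},&\nu_i\ge2.\end{cases}$$

**Theorem 3.** Let Assumptions 1–4 hold with zero-mean noises. There are $c,C,\varepsilon_0>0$, independent of $R$, such that the following hold for $0<\varepsilon<\varepsilon_0$.

(i) The accuracies $(\varepsilon,\dots,\varepsilon)$ are achievable with $|u_i(t)|\le C\varepsilon^{-\gamma_i}$ and $|x_i(t)|\le C\varepsilon^{-\gamma_i'}$ for $t\ge T$.

(ii) Every protocol achieving these accuracies from time $T$ has an admissible run in which $\sup_{t\ge T}|u_i|\ge c\varepsilon^{-\gamma_i}$ and, if $\nu_i\ge2$, $\sup_{t\ge T}|x_i|\ge c\varepsilon^{-\gamma_i'}$.

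*Proof.* Put $q=n+1-\nu$. Then $\gamma=2n/q-1$, and $\gamma'=2(n-1)/q-1$ if $\nu\ge2$. With the convention $x_{n+1}=u$,
$$x_1^{(k)}=x_{k+1}+\sum_{j=1}^kD^{k-j}\big(g_j(x_1)+b_jd\big),\qquad 1\le k\le n.\tag{III.8}$$
Steps 1–3 prove (i) with error $C\varepsilon$, which suffices after rescaling $\varepsilon$. Steps 4 and 5 prove (ii).

Fix a smooth function $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The final reference will be a train of pulses added to the baseline
$$\rho_0(t)=v(t)+\theta(t-T_1-1)\hat w(t),$$
where $T_1$ and $\hat w$ are defined below. By (III.2), there is $\Gamma_0$, independent of $\varepsilon$, $R$ and $T_1$, such that $\|\hat w\|_n\le\alpha+1$ implies $\|\rho_0\|_n\le\Gamma_0$. Put $\mathcal I=[-\Gamma_0-\alpha,\Gamma_0+\alpha]$.

**Step 1: An initial phase identifies $g_\nu'$ on $\mathcal I$.**

By (III.8), the agent is additive and $\partial_q\psi(\xi)=g_\nu'(\xi_1)$. Hence $\partial\chi_\xi/\partial\xi_q=-g_\nu''(\xi_1)\neq0$, and there is no blind point. Step 1 of the proof of Theorem 2 shows that twins have the same $g_\nu'$.

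Apply (III.4) with $\Psi=\max_{\mathcal I}|g_\nu'-\tilde g_\nu'|$ and $\beta=\varepsilon$. Run the scanning protocol until the actual scenario is guaranteed to lie in $S_k$, and select any member of $S_k$. This gives a function $\hat g$ with $|\hat g'-g_\nu'|\le\varepsilon$ on $\mathcal I$. The state at that time has a known bound, so we may restart (III.3) with new parameters.

**Step 2: One pulse measures the noise to within $C\varepsilon$.**

Let $\ell=\varepsilon^{2/q}$ if $\nu\ge2$, and $\ell=\varepsilon$ if $\nu=1$. Fix a smooth $\omega$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Define the pulse
$$\varpi(t)=\frac{t^q}{q!\,\varepsilon}\,\omega(t/\ell).$$
Since $|\varpi^{(l)}|\le C\ell^{q-l}/\varepsilon$, we have
$$|\varpi|\le C\varepsilon,\qquad|\varpi^{(n-1)}|\le C\varepsilon^{-\gamma'},\qquad|\varpi^{(n)}|\le C\varepsilon^{-\gamma}.\tag{III.9}$$
Apply Lemma 2 with $\Gamma=\Gamma_0+\|\varpi\|_n$ and $\delta=\varepsilon^2$, and let $T_1$ be the resulting settling time. Set
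$$\tau=\varepsilon^{1/(n+1)},\qquad t_k=T_1+k\tau,\qquad\rho(t)=\rho_0(t)+\sum_{k\ge1}\varpi(t-t_k).$$
For small $\varepsilon$ we have $\varepsilon^2\le\ell<\tau/4$, so the pulses are disjoint.

Suppose that $\|\rho_0\|_n\le\Gamma_0$ up to time $t_{k+1}$. On $[t_k,t_k+\varepsilon^2]$ we then have $\rho^{(q)}=1/\varepsilon+O(1)$, while $\rho^{(l)}=O(1)$ for every other $l\le n$. Consider
$$\dot f^\rho=\sum_{j=1}^nD^{n+1-j}\big(g_j(\rho-w)+b_jd\big)+w^{(n+1)}.$$
For $j<\nu$, the $g_j$ term is a constant multiple of a derivative of $\rho-w$ of order between $q+1$ and $n$. For $j>\nu$, it involves only orders below $q$. Therefore, on this interval,
$$\dot f^\rho=g_\nu'(\rho-w)/\varepsilon+O(1).$$
Also, $\rho-w$ varies there by $O(\varepsilon)$. Integrating and using $|\hat f-f^\rho|\le\varepsilon^2$, we obtain
$$Z_k:=\frac{\hat f(t_k+\varepsilon^2)-\hat f(t_k)}{\varepsilon}=g_\nu'\big(\rho(t_k)-w(t_k)\big)+O(\varepsilon).$$
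Let $\hat x_k$ minimize $|\hat g'-Z_k|$ on $\mathcal I$, and put $w_k=\rho(t_k)-\hat x_k$. The point $\rho(t_k)-w(t_k)$ lies in $\mathcal I$, and $|g_\nu''|\ge c$ on $\mathcal I$ uniformly over $\mathcal H$. Hence
$$|w_k-w(t_k)|\le C\varepsilon.\tag{III.10}$$

**Step 3: Extrapolating these measurements proves (i).**

Let $P_k$ be the polynomial of degree at most $n$ that takes the values $w_{k-n},\dots,w_k$ at $t_{k-n},\dots,t_k$. On $[t_k,t_{k+1}]$, for $k\ge n+3$, define
$$\hat w=P_{k-2}+\theta\big((t-t_k)/\tau\big)(P_{k-1}-P_{k-2}).$$
This rule is causal and gives a smooth function. For small $\varepsilon$, it is defined from before time $T_1+1$, when it first enters $\rho_0$.

If the samples used satisfy (III.10), then comparison with the Taylor polynomial of $w$ gives
$$|(\hat w-w)^{(l)}|\le C(\varepsilon+\tau^{n+1})\tau^{-l}\le C\tau^{n+1-l},\qquad 0\le l\le n.\tag{III.11}$$
The right side is at most one for small $\varepsilon$. So the bound $\|\rho_0\|_n\le\Gamma_0$ up to $t_{k+1}$ implies the same bound up to $t_{k+2}$. It holds up to $T_1+1$, and by induction it holds for all time.

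By (III.2), (III.9), (III.11) and Lemma 2, after a uniform time,
$$|x_1-y_0|\le|y-\rho|+\|\varpi\|_\infty+|\hat w-w|+|v-y_0|\le C\varepsilon .$$
Lemma 1 gives $|(\rho-w)^{(l)}|\le C\varepsilon^{-\gamma l/n}$. By the chain rule $|f^\rho|\le C\varepsilon^{-\gamma}$, and Lemma 2 gives the bound on $u$. Likewise $|x_1^{(l)}|\le C\varepsilon^{-\gamma'l/(n-1)}$ for $l\le n-1$, and (III.8) gives the bound on $x$.

**Step 4: Every accurate protocol makes $x_1^{(q)}$ large.**

Consider the run with $y_0=0$, zero initial states, and zero disturbances and noises. Norms are now taken on $I=[T,T+1]$, where $|x_1|\le\varepsilon\le1$. Put $X_k=\max\{1,\|x_1^{(k)}\|_\infty\}$.

Fix a nonzero $\phi\in C_c^\infty(0,1)$. Drive the same follower by the same input function $u$ and the disturbance $\tilde d(t)=\delta\phi(t-T)$. Call the new state $\tilde x$, and put
$$z_j=\tilde x_j-x_j,\qquad z=z_1,\qquad \Delta_j=g_j(x_1+z)-g_j(x_1).$$
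With $z_{n+1}=z_{n+2}=0$, we have $\dot z_j=z_{j+1}+\Delta_j+b_j\tilde d$ for $j\le n$. While $|z|\le1$, we have $|\Delta_j|\le C|z|$. For small $\delta$, Gronwall's inequality thus gives $|z_j|\le C\delta$ on $I$. Moreover,
$$z^{(k)}=z_{k+1}+\sum_{j\le\min\{k,n\}}D^{k-j}(\Delta_j+b_j\tilde d),\qquad 1\le k\le n+1.\tag{III.12}$$

The function $\phi_1=\sum_jb_j\phi^{(n-j)}$ is nonzero, since $\phi$ has compact support. Multiply (III.12) for $k=n$ by $\phi_1(t-T)$ and integrate by parts. This gives $\delta\le C\|z\|_\infty$. Hence a choice $\delta=C_1\varepsilon$, with $C_1$ independent of the protocol, ensures
$$\|z\|_\infty>2\varepsilon .$$

Let $Y=X_q^{1/q}\ge1$. By Lemma 1, $|x_1^{(l)}|\le CY^l$ for $l\le q$. We claim that
$$\|z^{(k)}\|_\infty\le C\delta\,Y^{\max\{k-\nu,0\}},\qquad k\le n+1 .$$
Use induction on $k$ in (III.12). For $j<\nu$, the function $\Delta_j$ is a constant multiple of $z$, so the induction hypothesis applies directly. For $j\ge\nu$, write $\Delta_j=z\int_0^1g_j'(x_1+sz)\,ds$ and note that $k-j\le k-\nu\le q$. The product and chain rules then give $|D^{k-j}\Delta_j|\le C\delta Y^{k-j}$. This proves the claim, and so
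$$\|z\|_{n+1}\le C\varepsilon X_q .$$

The function $z$ vanishes near $T$. Extend it by zero to the left of $I$, and by its Taylor polynomial of degree $n$ times a cutoff to the right. The extension is supported in $[T,T+2]$ and has comparable norm.

Suppose that $\varepsilon X_q$ is smaller than a suitable constant. Then $\tilde d$ and $\tilde w=-z$ are admissible, including the zero-mean requirement. They produce the same measurements as the original run on $[0,T+1]$, so $\tilde x$ is a closed-loop trajectory there. But $|\tilde x_1|>\varepsilon$ somewhere on $I$, which is a contradiction. Therefore $\|x_1^{(q)}\|_\infty\ge c/\varepsilon$ for small $\varepsilon$.

**Step 5: The input and the state are large.**

For $q\le k\le n$, Lemma 1 gives $c/\varepsilon\le C\varepsilon^{1-q/k}X_k^{q/k}$, that is,
$$X_k\ge c\,\varepsilon^{1-2k/q}.$$
Since $d=0$, Lemma 1 also bounds the sum in (III.8) by $CX_k^{(k-1)/k}$. Hence $\|x_{k+1}\|_\infty\ge X_k/2$ for small $\varepsilon$. Taking $k=n$ gives the bound on $u$. If $\nu\ge2$, we may also take $k=n-1$, which gives the bound on $x$. ∎

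**Remark 2.** In [1], the bounds on inputs and states do not depend on the accuracy. For true outputs, under the hypotheses of Theorem 3, this is impossible for the inputs. It is possible for the steady-state states exactly when $\nu=1$. Part (i) makes no claim about the size of the signals before time $T$.

## IV. Examples

The following examples have $n=2$ and are evaluated analytically.

**Example 1.** The followers simulated in [1] have the form
$$h_1=g(x_1)+e_1(d),\qquad h_2=a_3x_1+a_4e^{\beta x_2}+e_2(d).$$
Here $e_1,e_2$ are polynomials, $\beta\ne0$ is fixed, and $g$ is either $a_1e^{x_1}+a_2\cos^3x_1$ or $a_1x_1^3+a_2x_1^2$. Let $(a_1,\dots,a_4)$ be unknown in a compact set on which $a_1\ne0$, and let the noises be zero-mean.

As $\beta\xi_2\to-\infty$, the derivative $\partial\Phi_\sigma/\partial\xi_2$ tends to $g'(\xi_1-w(t))$. Twins therefore satisfy $g'(\cdot+z(t))=\tilde g'$ for $t\le0$, where $z=\tilde w-w$. Since $g''\not\equiv0$, the function $z$ is constant there, and hence zero. Thus $\varepsilon^*=0$. The true error of amplitude about one that the noise $\cos t$ causes under the protocol of [1] can be made arbitrarily small.

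**Example 2.** Let $\ddot x_1=g(\dot x_1-ax_1)+d+u$, with $g$ analytic and not affine. Then $\chi_\xi(\lambda)=\lambda^2-g'(\xi_2-a\xi_1)(\lambda-a)$, so the only blind point is $a$. Zero-mean noise can be removed if and only if $a\le0$. Nonlinearity alone is therefore not sufficient.

**Example 3.** Take the known pendulum $\ddot x_1=-\sin x_1+d+u$, without the zero-mean requirement. By (III.6), the noises of twins differ by a constant in $2\pi\mathbb Z$. Conversely, the constant noises $\pm\pi k$ with $d=0$ give twins. Hence $\varepsilon^*=\pi\lfloor\alpha/\pi\rfloor$.

**Example 4.** Take a double integrator with a matched disturbance and zero-mean noise. Add the term $ae^{x_1}$, with $a\in[1,2]$ unknown, to one channel. In the first channel, accuracy $\varepsilon$ costs steady-state inputs of order $\varepsilon^{-1}$, with states bounded independently of $\varepsilon$. In the second channel, it costs inputs of order $\varepsilon^{-3}$ and states of order $\varepsilon^{-1}$.

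## V. Concluding remarks

For analytic lower-triangular agents from compact families, the dependence of the total disturbance on the state determines how much smooth measurement noise can be removed. An ESO can read this dependence. For the additive agents of Theorem 2, complete removal is decided by a Hautus-type test. For the output-feedback agents of Theorem 3, its cost is set by the position of the first nonlinearity.

The results concern noises with bounded derivatives, such as sensor drift, and do not cover white noise. The scanning protocol is an existence construction, and we have not bounded its computational effort or its settling time.
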